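\documentclass[12pt,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\defword}[1]{\textbf{\boldmath{#1}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Counterfactual Regret Minimization Can Take Doubly Exponential Time to Eliminate Iteratively Dominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Outside two-player zero-sum games, Counterfactual Regret Minimization (CFR) need not approach a Nash equilibrium. Gibson showed that it still discards iteratively strictly dominated strategies, but gave no rate. We determine the worst-case rate for standard CFR, with simultaneous updates, no sampling and a uniform initial profile. On perfect-recall game trees with $N$ nodes and numbers of polynomial bit length, it is $2^{2^{\Theta(N)}}$ iterations. The lower bound holds in dominance-solvable two-player games, where after its first iteration CFR plays only iteratively dominated strategies for that long. Small payoff differences are not the cause. Using locally testable codes, we build games in which every elimination is by a constant fraction of the payoff range, and yet both the current and the average profile have constant Nash gap for $2^{2^{N^{\Omega(1)}}}$ iterations. In two-player zero-sum games with such a margin, elimination takes only $O(N^2)$ iterations. Finally, our hard games can be obtained from zero-sum games by paying the winner an arbitrarily small percentage bonus, as is done in computer poker.
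\end{abstract}

\end{frontmatter}

\section{Introduction}

Counterfactual Regret Minimization (CFR) \cite{ZJBP} is a standard method for computing strategies in extensive-form games. In two-player zero-sum games, its average profile approaches equilibrium at a polynomial rate. It is also used with more players, and in two-player poker games whose payoffs have been \emph{tilted} to encourage aggressive play \cite{JWBZ}. The equilibrium guarantee covers neither use.

Gibson \cite{Gibson} supplied a guarantee that does. Under a mild condition on the regrets, CFR plays any iteratively strictly dominated pure strategy in a vanishing fraction of iterations. He presented CFR as a way of removing such strategies when the normal form is too large for linear programming. His theorem, however, takes effect only after an unspecified number of iterations. One might hope to make this number polynomial in the size of the game, at least when every dominated strategy is a large mistake.

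This paper shows that no such improvement is possible. Our results concern the algorithm that Gibson analyzed, with simultaneous updates, no sampling and a uniform initial profile. Throughout, $N$ is the number of nodes in the game tree.

Firstly, we construct dominance-solvable two-player games in which CFR plays only iteratively strictly dominated strategies from iteration $2$ to iteration $2^{2^{\Omega(N)}}$. A quantitative form of Gibson's argument gives a matching upper bound for games whose numbers have polynomial bit length. Writing out the normal form and solving it by linear programming takes time $2^{O(N)}$, so CFR can be exponentially slower than that method. The earlier lower bounds known to us for regret matching, and for elimination by learning algorithms, are singly exponential in the size of the game.

Secondly, we prove a lower bound of $2^{2^{N^{\Omega(1)}}}$ in games where every elimination is by a constant fraction of the payoff range. Throughout this period, neither the current nor the average profile is an $\epsilon$-Nash equilibrium, for an absolute constant $\epsilon>0$. This is our main result.

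Thirdly, we show how much depends on the zero-sum assumption. Suppose a two-player game has payoff range at most $1$, all eliminations have margin $\epsilon$, and $|u_1+u_2|\le\epsilon^2/32$. Then $O(N^2/\epsilon^4)$ iterations suffice, however many rounds of elimination there are. On the other hand, a tilt of any positive size allows the doubly exponential behavior.

Sections \ref{sec:games} and \ref{sec:regret} give background and related work. Section \ref{sec:relays} introduces \emph{relays}, the objects from which our games are built. Section \ref{sec:theory} states the results with proof sketches, and Section \ref{sec:conclusion} lists open questions. Complete proofs are in \ref{sec:appendix}.

\section{Games}
\label{sec:games}

\subsection{Extensive Form}

All games are finite and have perfect recall. We write $A(I)$ for the actions at an information set $I$, $u_i$ for player $i$'s utility, and $\Delta_i$ for the difference between her largest and smallest payoff. A behavioral strategy $\sigma_i$ is identified with the mixed strategy that chooses independently at each information set. Its \defword{support}, $\supp(\sigma_i)$, is the set of pure strategies that receive positive probability. A profile is an \defword{$\epsilon$-Nash equilibrium} if no unilateral deviation gains more than $\epsilon$, and its \defword{Nash gap} is the least such $\epsilon$.

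\subsection{Solution Concepts}

Strict domination may be by a mixed strategy. We keep track of how large the improvement is.

\begin{definition}
\label{def:margin}
A game has \defword{margin $\epsilon>0$} with \defword{depth $K$} if there are product sets of pure profiles $S^0\supseteq\dots\supseteq S^K$ with the following properties. The set $S^0$ contains all profiles, and $S^K$ consists of those that survive iterated strict dominance. For every $s_i\in S_i^{k-1}\setminus S_i^k$, some strategy $\sigma_i'$ satisfies
\[
u_i(\sigma_i',s_{-i})\ge u_i(s_i,s_{-i})+\epsilon\quad\text{for all }s_{-i}\in S_{-i}^{k-1}.
\]
\end{definition}

We call a pure strategy \defword{eliminated} if it is iteratively strictly dominated. A game is \defword{dominance solvable} if each player's surviving strategies differ only at information sets that her own actions rule out. The survivors then form a Nash equilibrium. Conitzer and Sandholm \cite{CS} showed that iterated dominance by pure strategies can need exponentially many rounds in a Bayesian game. Depth alone does not give a lower bound for CFR, since a learner may skip most of the rounds.

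\section{Regret Minimization}
\label{sec:regret}

\subsection{Regret Matching and CFR}

The \defword{counterfactual value} $v_i(I,\sigma)$ is the sum, over nodes of $I$, of player $i$'s expected utility from that node, weighted by the probability that chance and the opponents play to it. Let $\sigma_{(I\to a)}$ be $\sigma$ modified to take action $a$ at $I$. CFR maintains the regrets
\[
R_i^T(I,a)=\sum_{t=1}^T\big(v_i(I,\sigma^t_{(I\to a)})-v_i(I,\sigma^t)\big).
\]
Its \defword{current profile} $\sigma^{T+1}$ plays each action in proportion to the positive part of its regret. It plays uniformly where no regret is positive, so $\sigma^1$ is uniform. The \defword{average profile} $\bar\sigma^T$ gives each sequence of a player's own actions its mean probability under $\sigma^1,\dots,\sigma^T$. Positive affine changes to a player's payoffs do not affect these profiles.

The \defword{elimination time} $T^*$ is the last iteration $t$ at which some $\supp(\sigma_i^t)$ contains an eliminated strategy.

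\subsection{Other Lower Bounds and Techniques}

In $m\times m$ dominance-solvable games, time exponential in $m$ can be needed by fictitious play \cite{BFH} and, as Wu, Xu and Yao \cite{WXY} showed, by dual averaging. Exponential bounds are also known in two-player potential games for fictitious play \cite{PPSC}, regret matching \cite{RMpot} and follow the regularized leader \cite{APPS}.

The closest result is due to Anagnostides, Panageas, Patris and Sandholm \cite{APPS}. They show that fictitious play can need $2^{\Omega(2^n)}$ iterations to reach a $2^{-n}$-Nash equilibrium of an $n$-player potential game. That game has a payoff table with $2^n$ entries, and the authors note the difficulty of extending the bound to algorithms that mix. Our bounds are doubly exponential in the size of the entire tree, with two players and a mixing algorithm, and the second holds at constant accuracy. They are not bounds for potential games.

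We borrow several ideas. The clock in our games is a version of Shapley's cycle \cite{Shapley}, with an outside option as in Viossat \cite{Viossat}. Viossat and Zapechelnyuk \cite{VZ} relate regret matching to perturbed fictitious play, which is how we analyze it. A gadget that leads from the uniform profile to the start of a long path appears in \cite{APPS}. Rubinstein \cite{Rubinstein} used codes to obtain constant gaps in two-player games, and our consistency check is the clause--variable test of Fortnow, Rompel and Sipser \cite{FRS}.

\section{Relays}
\label{sec:relays}

A pure strategy answers many questions, although a single play of the game asks only one. It can therefore store a counter. A relay lets two players pass such a counter back and forth, checking one pair of answers at a time.

Each player has a finite set of \defword{labels}. A label $p$ has a finite set of \defword{questions}, a distribution $\mu_p$ with full support on them, and a finite set of answers to each question. A \defword{message} consists of a label and an answer to each of its questions.

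For each ordered pair $(p,p')$ of labels of different players there is a \defword{check}. It draws a question $q$ for $p$ and a question $q'$ for $p'$, where $q'$ has marginal distribution $\mu_{p'}$. It then accepts or rejects as a function of the two questions and their answers. For messages $m,m'$ with labels $p,p'$, let $\err(m,m')$ be the probability of rejection.

For two messages of the same player, let $d(m',m'')=1$ if their labels differ. If both have label $p$, let $d(m',m'')$ be the $\mu_p$-probability that their answers differ. The condition on the marginal gives
\begin{equation}
\label{eq:lip}
|\err(m,m')-\err(m,m'')|\le d(m',m'').
\end{equation}

\begin{definition}
\label{def:relay}
Let $0<\delta\le1$ and $L\ge3$. These data form a \defword{$(\delta,L)$-relay} if:
\begin{itemize}
\item[(R1)] the directed graph on messages that has an arc $m\to m'$ whenever $\err(m,m')<\delta$ is acyclic; and
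\item[(R2)] there is a \defword{run} $m_1,\dots,m_L$, where $m_k$ belongs to player 2 for odd $k$ and to player 1 for even $k$, such that for $2\le k\le L$ and every message $m$ of the owner of $m_k$,
\[
\err(m_{k-1},m_k)=0,\qquad \err(m_{k-1},m)\ge\delta\, d(m_k,m).
\]
\end{itemize}
\end{definition}

Our first example is a carry-save counter.

\begin{prop}
\label{prop:small}
For every $n\ge2$ there is a $(1/(2n),2^n)$-relay in which each player has one label, $n$ equally likely questions and at most nine answers per question. Each check uses at most $2n$ pairs of questions.
\end{prop}
\begin{proof}
The questions are $j\in\mathbb Z_n$. Player 1 answers with a digit $x_j\in\{0,1,2\}$, and player 2 with a pair of such digits $(\alpha_j,\beta_j)$. The check from player 1 to player 2 picks $j$ uniformly and tests either $\alpha_j=x_j$ or $\beta_j=x_{j-1}$, with equal probability. The check from player 2 to player 1 picks $j$ uniformly and tests
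\[
x_j=(\alpha_j\bmod2)+\lfloor\beta_j/2\rfloor\qquad\text{if }j\ne0.
\]
For $j=0$, it tests that $x_0=(\alpha_0\bmod 2)+1$ and $\beta_0\ne2$.

Errors are multiples of $1/(2n)$, so every arc has error zero. Put $\val(x)=\sum_{j=0}^{n-1}2^jx_j$. A path of two arcs from $x$ exists exactly when $x_{n-1}\ne2$, and it ends at a word $x'$ with $\val(x')=\val(x)+1$. This proves (R1). If $\val(x)<2^n$ then $x_{n-1}\ne2$, so the path from the zero word contains a run of length $2^n$. Changing an answer of $m_k$ causes rejection with probability at least $1/2$ when that question is asked. This proves (R2).
\end{proof}

Here a single wrong digit is caught only with probability $O(1/n)$. For a constant margin, (R1) must hold even when a constant fraction of the answers is corrupted at every step.

\begin{prop}
\label{prop:robust}
There is a constant $\delta>0$ such that, for infinitely many $n$, there is a $(\delta,2^n)$-relay with $n^{O(1)}$ labels, questions and answers. Its probabilities are rationals with $O(\log n)$ bits.
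\end{prop}
\begin{proof}[Proof Sketch]
Store the counter in a linear code, and store a pointer to one of its bits in the label. Player 2 certifies that player 1's word is near a codeword, and reads the indicated bit with a relaxed local decoder. Player 1 flips that bit by adding a fixed codeword. The test is repeated at every step, so errors cannot accumulate.
\end{proof}

\subsection{The Game of a Relay}
\label{sec:game}

Fix a $(\delta,L)$-relay and put
\[
D=\lceil200/\delta\rceil,\qquad\gamma=1/(4D).
\]
Chance deals the two players one of (timer, timer), (main, timer) and (main, main), each with probability $1/3$. A player observes only her own card, her own actions and any question put to her.

\paragraph{The deal (main, main)}
Each player first chooses \emph{start} or \emph{enter}. After entering, she chooses either \emph{quit} or a pair consisting of one of her labels and a \defword{clock} $c\in\mathbb Z_6$. Player 1's clocks are even and player 2's are odd. If the chosen clocks are $c-1$ and $c$, the check from the first label to the second is run, and each player answers her own question.

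A player's \defword{plan} is thus start, quit, or a pair $(c,m)$ with $m$ a message. Quitting pays $0$. The plan $(c,m)$ pays
\begin{equation}
\label{eq:pay}
\begin{cases}
1-(D+1)\err(m',m)&\text{against }(c-1,m'),\\
-\gamma&\text{against }(c+1,m'),\\
-D&\text{against clock }c+3\text{, quit, or player 1's start.}
\end{cases}
\end{equation}
In the first case, the leaves pay $1$ on acceptance and $-D$ on rejection. For player 1's payoff in \eqref{eq:pay}, player 2's start counts as $(1,m_1)$, with the answers of $m_1$ built into the tree. Player 1's start pays $0$ against start and $-30$ otherwise. Player 2's start pays $1$ against start and $-\gamma$ otherwise.

Let $W$ be the total number of actions at the information sets just described, and let $\kappa=\min_{p,q}\mu_p(q)$. Define
\[
\eta=\kappa/(20D),\qquad H=\lceil(4DW/\eta)^2\rceil\ge6400D^4.
\]

\paragraph{The deal (timer, timer)}
There are positions $0,1,\dots,J$. Even positions belong to player 1 and odd positions to player 2. Each player visits her positions in order, choosing \emph{stop} or \emph{go}, until she stops. Suppose she stops at $a$ and the opponent at $b$, where $\infty$ means never. She receives $0$ if $a=\infty$, $-1$ if $a<b$, and $g(a)$ if $b<a<\infty$. We use one of two timers:
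\begin{itemize}
\item the \defword{short timer}, with $J=1$ and $g(1)=4H+1$;
\item the \defword{long timer}, with $J=4H+1$ and $g(a)=(J+2-a)/(J+2)$.
\end{itemize}
The short timer has constant size. The long timer has $O(H^2)$ nodes, but its payoffs lie in $[-1,1]$.

\paragraph{The deal (main, timer)}
Player 2 plays his timer and receives $0$. Player 1 only chooses start or enter. Entering pays $0$. Starting pays $2$ if player 2 stops at some position and $-1$ if he does not.

\begin{prop}
\label{prop:solve}
With either timer, the game is dominance solvable and has margin $\gamma/3$. A pure strategy survives exactly when it never stops and its plan is quit.
\end{prop}
\begin{proof}
A player's utility is the sum of a term for her timer card and a term for her main card, and she can change the two parts of her strategy separately.

Once all strategies that stop before position $a$ are removed, stopping at $a$ pays $-1$, while never stopping pays $0$. This removes the stopping positions in order. Player 1's start now pays at most $-1$ over its two deals, so quit dominates it. After that, player 2's start pays $-\gamma$ and is also dominated by quit.

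Now take the messages in a topological order of the graph in (R1). When $m$ is reached, every remaining opposing message $m'$ has $\err(m',m)\ge\delta$. By \eqref{eq:pay}, each plan $(c,m)$ pays at most $-\gamma$, so quit dominates it. The factor $1/3$ in the margin is the probability of a deal. Each player's remaining strategies are equivalent, so they all survive.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

We first show that CFR cannot skip ahead in the run.

\begin{theorem}
\label{thm:relay}
In the game of a $(\delta,L)$-relay, with either timer, both players quit with probability zero in iterations $2,\dots,2^L$ of CFR.
\end{theorem}
\begin{proof}[Proof Sketch]
The timer holds both players at start for $H$ iterations. After that, CFR plays only near-best responses to the past. Once the opponent has sent $m_{k-1}$ often enough, the best response is $m_k$ with the next clock. Each new message must first recover the losses it would have suffered against the opponent's previous clock. This multiplies the elapsed time by about $D$. By the time a clock is reused, its older messages are too rare to corrupt the counter. Since $\gamma$ is small, some message always beats quitting.
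\end{proof}

The two relays of Section \ref{sec:relays} now give our lower bounds.

\begin{theorem}
\label{thm:linear}
For every $n\ge2$ there is a dominance-solvable two-player game with $O(n)$ nodes, payoffs in $[0,1]$, numbers of $O(\log n)$ bits and margin $n^{-O(1)}$, with the following property. For $2\le t\le2^{2^n}$, every pure strategy in the support of either player's CFR strategy $\sigma_i^t$ is eliminated.
\end{theorem}

\begin{theorem}
\label{thm:constant}
There is a constant $\epsilon_0>0$ such that, for infinitely many $n$, there is a dominance-solvable two-player game with $n^{O(1)}$ nodes, payoffs in $[0,1]$, numbers of $O(\log n)$ bits and margin $\epsilon_0$, in which CFR satisfies:
\begin{itemize}
\item[(i)] for $2\le t\le2^{2^n}$, every pure strategy in $\supp(\sigma_1^t)$ or $\supp(\sigma_2^t)$ is eliminated; and
\item[(ii)] for $1\le T\le2^{2^n}$, both $\sigma^T$ and $\bar\sigma^T$ have Nash gap at least $\epsilon_0^2/8$.
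\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
For Theorem \ref{thm:linear}, use Proposition \ref{prop:small} and the short timer. For Theorem \ref{thm:constant}, use Proposition \ref{prop:robust} and the long timer. Part (ii) follows because substantial weight on eliminated strategies forces a Nash gap of $\Omega(\epsilon_0^2)$, whatever the depth.
\end{proof}

The next theorem shows that Theorem \ref{thm:linear} is tight and that Theorem \ref{thm:constant} has no zero-sum counterpart. Part (i) is Gibson's induction with the constants made explicit. We use a lemma of Burch, Morav\v{c}\'ik and Schmid \cite{BMS} in place of his condition on the regrets.

\begin{theorem}
\label{thm:upper}
Consider a game with $N$ nodes and $\Delta_i\le1$ for every player.
\begin{itemize}
\item[(i)] If it has margin $\epsilon$ with depth $K$, then $T^*\le N^2(5/\epsilon)^{K+2}$. If its payoffs lie in $[0,1]$ and all its numbers are rationals of at most $\beta$ bits, then $T^*\le2^{O(2^NN^2\beta)}$.
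\item[(ii)] If it has two players, margin $\epsilon$, and $|u_1+u_2|\le\epsilon^2/32$, then $T^*\le1024N^2/\epsilon^4+1$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
For (i), each round of elimination multiplies the waiting time by at most $5/\epsilon$. For (ii), the average profile soon has a small Nash gap, and so it has little weight on eliminated strategies. Every eliminated strategy is then a poor response to it.
\end{proof}

The \emph{orange tilt} of a zero-sum game \cite{JWBZ,Gibson} multiplies the winner's gain by $1+w$ and leaves the loser's loss unchanged.

\begin{corollary}
\label{cor:tilt}
Fix any $w>0$. Each game in Theorems \ref{thm:linear} and \ref{thm:constant} has the same eliminated strategies and the same CFR profiles as the orange tilt of some zero-sum game with at most three times as many nodes.
\end{corollary}
\begin{proof}
Replace each leaf, with payoffs $u_1,u_2\ge0$, by a fair coin. On heads, player 1 wins $(1+w)u_1+u_2$ from player 2. On tails, player 2 wins $u_1+(1+w)u_2$ from player 1. After the tilt, player $i$'s expected payoff at the coin is $\frac12w(2+w)u_i$.
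\end{proof}

\subsection{Remarks}

The proof of Theorem \ref{thm:relay} uses only three facts about CFR: the first profile is uniform, actions with negative regret are not played, and the regrets obey the bound \eqref{eq:rm} below. The lower bounds therefore hold for every algorithm with these properties, even one with much smaller regret than CFR.

Theorem \ref{thm:constant} also bears on Gibson's proposal to discard the average profile and keep the current one. In our games the current profile becomes an exact equilibrium after finitely many iterations, by Theorem \ref{thm:upper}(i). Even so, it needs doubly exponential time to reach constant accuracy, as does the average.

\section{Conclusion}
\label{sec:conclusion}

For standard CFR on games with numbers of polynomial bit length, the worst-case elimination time is $2^{2^{\Theta(N)}}$. A constant margin makes it polynomial in two-player zero-sum games, but leaves it doubly exponential in general two-player games.

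Several questions remain. We do not know whether a constant margin is compatible with the full bound $2^{2^{\Omega(N)}}$. For small $w$, Corollary \ref{cor:tilt} gives slow games with margin $\epsilon$ and $|u_1+u_2|=O(\epsilon)$, while Theorem \ref{thm:upper}(ii) needs $|u_1+u_2|\le\epsilon^2/32$. The range in between is open. Finally, we have not analyzed sampling, alternating updates, or variants such as CFR$^+$ that discard negative regret.

\appendix
\section{Proofs of Technical Results}
\label{sec:appendix}

\subsection*{Two general lemmas}

Let $\mathcal D(I)$ consist of $I$ and the later information sets of the same player $i$. Let $\Delta(I)$ be the range of her payoffs at the leaves below $I$. We use the regret matching bound \cite{HM,ZJBP}
\begin{equation}
\label{eq:rm}
R_i^T(I,a)\le\Delta(I)\sqrt{|A(I)|\,T}.
\end{equation}
We also use Lemma 1 of \cite{Gibson}. For every strategy $\sigma_i$,
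\begin{multline}
\label{eq:decomp}
\sum_{t=1}^T\big(v_i(I,(\sigma_i,\sigma^t_{-i}))-v_i(I,\sigma^t)\big)\\
=\sum_{I'\in\mathcal D(I)}\pi_i^\sigma(I,I')\sum_{a\in A(I')}\sigma_i(I',a)R_i^T(I',a),
\end{multline}
where $\pi_i^\sigma(I,I')$ is the probability that $\sigma_i$ takes the actions leading from $I$ to $I'$.

\begin{lemma}
\label{lem:greedy}
If $\sigma_i^{T+1}(I,a)>0$, then $R_i^T(I,a)\ge0$. Moreover, for every $s\in\supp(\sigma_i^{T+1})$ and every strategy $\sigma_i'$,
\begin{align}
\sum_{t=1}^T\big(v_i(I,(\sigma_i',\sigma^t_{-i}))-v_i(I,(s,\sigma^t_{-i}))\big)&\le\Delta(I)\sqrt T\sum_{I'\in\mathcal D(I)}|A(I')|,\label{eq:local}\\
\sum_{t=1}^T\big(u_i(\sigma_i',\sigma^t_{-i})-u_i(s,\sigma^t_{-i})\big)&\le\Delta_iN\sqrt T.\label{eq:global}
\end{align}
Player $i$'s external regret is also at most $\Delta_iN\sqrt T$.
\end{lemma}
\begin{proof}
We argue as in \cite[Lemma 2]{BMS} that the vector $R^T=R_i^T(I,\cdot)$ is either zero or has a positive entry. The increment $R^{T+1}-R^T$ is orthogonal to $\sigma_i^{T+1}(I,\cdot)$. If $R^T=0$, that strategy is uniform, so the entries of $R^{T+1}$ sum to zero. Otherwise the positive part $R^{T,+}$ satisfies $\langle R^{T,+},R^{T+1}\rangle=\|R^{T,+}\|^2>0$. The first claim follows by induction.

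Hence \eqref{eq:decomp} is nonnegative for $s$. For $\sigma_i'$, it is at most the right side of \eqref{eq:local}, by \eqref{eq:rm}. Subtracting gives \eqref{eq:local}. Summing these bounds over player $i$'s first information sets gives the last two claims.
\end{proof}

The next lemma is similar to an observation of Wang, Kong, Bai and Jin \cite{WKBJ}.

\begin{lemma}
\label{lem:mass}
Let $\sigma$ be a profile in a two-player game with $\Delta_i\le1$ and margin $\epsilon$.
\begin{itemize}
\item[(a)] Let $s$ be eliminated. If $\sigma_{-i}$ puts mass less than $\epsilon/4$ on strategies removed in earlier rounds, then $s$ earns at least $\epsilon/2$ less than a best response to $\sigma_{-i}$.
\item[(b)] If some player puts mass at least $\epsilon/4$ on eliminated strategies, then $\sigma$ has Nash gap at least $\epsilon^2/8$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\epsilon\le1$, since otherwise nothing is eliminated. In (a), the strategy that dominates $s$ gains at least $\epsilon(1-\epsilon/4)-\epsilon/4\ge\epsilon/2$. For (b), take the first round by the end of which some player has mass at least $\epsilon/4$ on removed strategies. Part (a) applies to each of those strategies.
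\end{proof}

\subsection*{Proof of Theorem \ref{thm:relay}}

Throughout this proof we multiply counterfactual values by $3$, which cancels the probability of a deal. A plan is \emph{played} if it has positive probability. Let $V^T(s)$ be the total value of plan $s$ at its owner's first main information set, against the opponent's strategies in iterations $1,\dots,T$.

Payoffs below that information set lie in $[-D,2]$. For $T\ge H$, we have $3(D+2)W\sqrt T\le\eta T$. So \eqref{eq:local} gives
\begin{equation}
\label{eq:G}
T\ge H\text{ and }s\text{ is played in iteration }T+1\ \Longrightarrow\ V^T(s)\ge\max_{s'}V^T(s')-\eta T.
\end{equation}

\begin{lemma}
\label{lem:start}
Both players choose start with probability one in iterations $2,\dots,H$.
\end{lemma}
\begin{proof}
We first show that player 2 surely stops his timer in these iterations. Recall from Lemma \ref{lem:greedy} that actions with negative regret are not played.

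In the short timer, stopping is always worse than going for player 1, so she never stops after iteration 1. For player 2, the advantage of stopping in iteration 1 is $(4H+1)/2-1/2=2H$. His regret for going is then $-H$, and it rises by at most $1$ per iteration. It is therefore negative through iteration $H$.

In the long timer, consider position $a$, and let $b$ be the opponent's stopping position. The advantage of stopping over going is at least $2/(J+2)$ if $b<a$, and at least $-2$ otherwise. In iteration 1, for $a\ge H$,
\[
\Pr[b>a]\le2^{-H/2}<1/(J+3),
\]
so the expected advantage is positive. We claim that after iteration $t\le H$, going has negative regret at all positions $a\ge H+2(t-1)$. We have just shown this for $t=1$. If it holds for $t<H$, then in iteration $t+1$ both players surely stop by position $H+2t-1\le J$. Stopping is then better at every later position, so the regret for going does not rise there. This proves the claim, and the claim covers player 2's last position $J$.

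Now consider the choice between start and enter in iteration 1. Player 1's start has value at least $-1-15=-16$. If she enters, she picks clock $4$ with probability at least $1/4$, and player 2 independently starts with probability $1/2$. So entering has value at most $1-(D+1)/8<-16$. Player 2's start has value $(1-\gamma)/2>0$. His quit has value $0$, and each of his other plans has value at most $(1-D)/2$. Thus entering has negative regret for both players.

While both players start and player 2 stops, start has value $2$ for player 1 and $1$ for player 2. Entering has value at most $1$ and $0$, respectively. Its regret therefore stays negative.
\end{proof}

Let $s_0$ be player 1's start, let $s_1$ be player 2's start, and let $s_k=(k\bmod6,m_k)$ for $2\le k\le L$. These plans are distinct by (R1). Let $\nu_k(T)$ be the total probability given to $s_k$ in iterations $2,\dots,T$. The unit of mass from iteration 1 is always counted as mass on other plans. Clocks are read modulo $6$, and we omit $T$ when it is clear.

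\begin{lemma}
\label{lem:wrong}
Let $2\le k\le L$. Suppose the owner of $s_{k-1}$ has put total mass at most $r$ on other plans with clock $k-1$, and that $Dr\le200\nu_{k-1}$. Then for every $m\ne m_k$,
\[
V(s_k)-V((k,m))\ge\kappa(200\nu_{k-1}-Dr).
\]
\end{lemma}
\begin{proof}
The two plans have the same payoff except against clock $k-1$. By (R2) and \eqref{eq:lip}, the difference is at least $(D+1)\,d(m_k,m)\,(\delta\nu_{k-1}-r)$. Now use $d(m_k,m)\ge\kappa$ and $D\delta\ge200$.
\end{proof}

For $3\le k\le L$, call $\tau\ge H$ a \defword{$k$-checkpoint} if only $s_0,\dots,s_k$ are played in iterations $2,\dots,\tau$ and, at time $\tau$,
\begin{equation}
\label{eq:check}
\nu_k\ge\frac\tau2,\quad\nu_{k-2}\ge0.45\tau,\quad\tau-\nu_k-\nu_{k-2}\le\frac{\tau}{D^2},\quad\tau-\nu_{k-1}\le\frac{2\tau}{3D}.
\end{equation}
The estimates below use $D\ge200$ and $T\ge6400D^4$ without further comment.

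\begin{lemma}
\label{lem:base}
Either a $3$-checkpoint exists, or no player quits after iteration 1.
\end{lemma}
\begin{proof}
Let $\tau$ be the first $T\ge H$ with $\nu_3(T)\ge T/2$, or $\infty$ if there is none. We show that only $s_0,\dots,s_3$ are played in iterations $2,\dots,\tau$. Lemma \ref{lem:start} gives this through iteration $H$, and shows that $\tau>H$. Assume it through some $T$ with $H\le T<\tau$. Then
\[
\nu_0+\nu_2=\nu_1+\nu_3=T-1,\qquad\nu_0\ge H-1,\qquad\nu_1\ge0.49T.
\]

For player 1, $V(s_2)\ge\nu_1-\gamma T-D\ge T/3$. Quit has value $0$. Plans with clock $0$ have value at most $1$, and plans with clock $4$ have value at most $T-(D+1)\nu_1<0$. By Lemma \ref{lem:wrong} with $r=1$, the other plans with clock $2$ trail $s_2$ by at least $\kappa T$. So \eqref{eq:G} allows only $s_0$ and $s_2$.

For player 2, $V(s_1)\ge\nu_0-\gamma\nu_2$ and $V(s_3)\ge\nu_2-D\nu_0-D$. Hence
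\[
2D\,V(s_1)+V(s_3)\ge D\nu_0+\nu_2/2-D\ge T/4.
\]
One of these two values is therefore at least $T/(9D)$. By \eqref{eq:G}, every plan he plays next has value above $T/(20D)>1$. This excludes quit and the plans with clock $1$ or $5$ that enter, whose values are at most $1$. A plan with clock $3$ has value at most $T-(D+1)\nu_0$. Thus
\begin{equation}
\label{eq:three}
\text{clock $3$ is played in iteration }T+1\ \Longrightarrow\ \nu_0(T)<T/D.
\end{equation}
In that case $\nu_2\ge T/2$, and Lemma \ref{lem:wrong} with $r=1$ excludes all plans with clock $3$ except $s_3$. This completes the induction. If $\tau=\infty$, we are done.

Otherwise $\tau/2\le\nu_3(\tau)<\tau/2+1$, which gives the first three conditions of \eqref{eq:check}. For the fourth, let $T_0$ be the last $T\in[H,\tau)$ with $\nu_3(T)<T/10$. Then $s_3$ is played in iteration $T_0+1$, so $\nu_0(T_0)<T_0/D$ by \eqref{eq:three}. For $T_0<T<\tau$ we have $V^T(s_0)\le2T-30\nu_3<0$, so $s_0$ is not played in iteration $T+1$. Also,
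\[
0.9T_0-1\le\nu_1(T_0)\le\nu_1(\tau)\le\tau/2-1,
\]
so $T_0\le5\tau/9$. It follows that
\[
\tau-\nu_2(\tau)=1+\nu_0(\tau)\le2+\frac{5\tau}{9D}\le\frac{2\tau}{3D}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:step}
Let $\tau$ be a $k$-checkpoint with $k<L$. Either there is a $(k+1)$-checkpoint $\tau'\ge0.9D\tau$, or no player quits after iteration 1.
\end{lemma}
\begin{proof}
Let $Y$ be the owner of $s_k$ and $X$ the other player. Put
\[
r_Y=\tau-\nu_k(\tau)-\nu_{k-2}(\tau),\qquad r_X=\tau-\nu_{k-1}(\tau).
\]
Let $\tau'$ be the first $T>\tau$ with $\nu_{k+1}(T)\ge T/2$, or $\infty$. We claim that in iterations $\tau+1,\dots,\tau'$, player $Y$ plays only $s_k$, and player $X$ plays only $s_{k-1}$ and $s_{k+1}$.

Assume this through some $T$ with $\tau\le T<\tau'$. Then $\nu_{k-2}$ has not changed since $\tau$, and the masses on plans other than $s_{k-2},\dots,s_{k+1}$ are still $r_Y$ and $r_X$. Moreover,
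\[
\nu_k\ge T/2,\qquad\nu_{k-2}+r_Y\le\tau/2,\qquad\nu_{k-1}\ge\max\{\tau,T/2\}-r_X\ge T/3.
\]

\emph{Player $Y$.} Since $Dr_X\le2\tau/3$,
\[
V(s_k)\ge\nu_{k-1}-\gamma T-Dr_X\ge T/6-r_X-\gamma T\ge T/7.
\]
The alternatives compare as follows.
\begin{itemize}
\item Quit has value $0$. Plans with clock $k+2$ have value at most $T-(D+1)\nu_{k-1}<0$.
\item Plans with clock $k-2$ lose against both $s_{k-1}$ and $s_{k+1}$, so they have value at most $r_X\le T/D$. The same holds for start if $Y$ is player 2.
\item If $Y$ is player 1, then $k\ge4$, and start has value at most $2T-30\nu_{k-1}<0$.
\item By Lemma \ref{lem:wrong}, the other plans with clock $k$ trail $s_k$ by at least $\kappa T$.
\end{itemize}
So \eqref{eq:G} allows only $s_k$.

\emph{Player $X$.} We have
\[
V(s_{k-1})\ge\nu_{k-2}-\gamma\nu_k-Dr_Y,\qquad V(s_{k+1})\ge\nu_k-D\nu_{k-2}-Dr_Y.
\]
Since $(2D+1)Dr_Y\le3\tau\le D\nu_{k-2}$, these give
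\[
2D\,V(s_{k-1})+V(s_{k+1})\ge\nu_k/2\ge T/4.
\]
As before, every plan that $X$ plays next has value above $T/(20D)$.
\begin{itemize}
\item Quit has value $0$. Plans with clock $k+3$ have value at most $T-(D+1)\nu_k<0$.
\item If $X$ is player 1, start has value at most $2T-30\nu_k<0$. If $X$ is player 2, then $k\ge4$, and start has value at most $r_Y<T/(20D)$.
\item By Lemma \ref{lem:wrong}, the other plans with clock $k+1$ trail $s_{k+1}$ by at least $\kappa T$.
\item By Lemma \ref{lem:wrong}, the other plans with clock $k-1$ trail $s_{k-1}$ by at least $\kappa\tau$. This exceeds $\eta T$ if $T\le2D\tau$. If $T>2D\tau$, they trail $s_{k+1}$ by at least $T/2$, because their values are at most $\tau/2$ while $V(s_{k+1})\ge T-(D+1)\tau/2$.
\end{itemize}
So \eqref{eq:G} allows only $s_{k-1}$ and $s_{k+1}$. This proves the claim, and if $\tau'=\infty$ we are done.

Suppose $\tau'$ is finite. Playing $s_{k+1}$ in iteration $T+1\le\tau'$ requires
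\[
0<V^T(s_{k+1})\le T-(D+1)\nu_{k-2},
\]
and so $T>0.45D\tau$. Thus $\tau'/2\le\nu_{k+1}(\tau')\le\tau'-0.45D\tau$, which gives $\tau'\ge0.9D\tau$. At time $\tau'$,
\[
\tau'-\nu_{k+1}-\nu_{k-1}=r_X\le\frac{\tau'}{D^2},\qquad\tau'-\nu_k=\nu_{k-2}+r_Y\le\frac\tau2\le\frac{2\tau'}{3D}.
\]
Finally, $\nu_{k+1}<\tau'/2+1$ gives $\nu_{k-1}\ge\tau'/2-1-r_X\ge0.45\tau'$. So $\tau'$ is a $(k+1)$-checkpoint.
\end{proof}

By Lemmas \ref{lem:base} and \ref{lem:step}, either no player quits after iteration 1, or there is an $L$-checkpoint $\tau\ge(0.9D)^{L-3}H\ge2^L$. Either case proves Theorem \ref{thm:relay}. \qed

\subsection*{Proof of Proposition \ref{prop:robust}}

Let $\dist$ denote relative Hamming distance. Goldreich, Gur and Komargodski \cite{GGK} construct an infinite family of linear codes $E:\mathbb F_2^n\to\mathbb F_2^\ell$, with $\ell=n^{O(1)}$ and constant relative distance. Each code has two randomized algorithms that read a constant number of bits of a word $x$.
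\begin{itemize}
\item The \emph{tester} always accepts codewords. For each constant $\rho>0$, it rejects words at distance at least $\rho$ from the code with probability at least a positive constant.
\item The \emph{relaxed decoder}, given an index $p$, always outputs $v_p$ when $x=E(v)$. When $x$ is within a fixed constant radius of $E(v)$, it outputs $v_p$ or a failure symbol with probability at least $2/3$.
\end{itemize}

By reading every position that an adaptive run could reach, we may assume that both algorithms are nonadaptive and read exactly $B$ positions, for a constant $B$. Each algorithm, with its index fixed, is then a distribution over $O(\ell^B)$ pairs consisting of a set of positions and a function of those bits. Round these distributions to multiples of $\ell^{-B-1}$ without enlarging their supports. This preserves their behavior on codewords and changes every probability by $O(1/\ell)$.

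For large $n$, there are therefore constants $0<\lambda\le\rho$ with three properties. Distinct codewords have distance more than $4\rho$. Words at distance at least $\rho$ from the code are rejected with probability at least $\lambda$. If $\dist(x,E(v))<\rho$, the decoder's output at $p$ differs from $1-v_p$ with probability at least $\lambda$. Set $\delta=\lambda/(3B)$.

\emph{Messages.} Player 1's labels are $p\in\{0,\dots,n-1\}$. Her question is a uniform position, and she answers with a bit. Her messages are thus pairs $(p,x)$ with $x\in\mathbb F_2^\ell$.

Player 2's labels are pairs $(p,b)$ with $b\in\{0,1\}$. His questions are pairs $(Z,\varphi)$, where $Z$ is a set of positions and $\varphi$ is a predicate on $\mathbb F_2^Z$. He answers with an element of $\mathbb F_2^Z$. With probability $1/3$ each, the question is:
\begin{itemize}
\item a uniform single position, with the predicate that is always true;
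\item a run of the tester, with the predicate that it accepts;
\item a run of the decoder at $p$, with the predicate that it outputs $b$.
\end{itemize}
Write $y\in\mathbb F_2^\ell$ for his answers to questions of the first kind.

\emph{Checks.} The check from $p$ to $(p,b)$ draws player 2's question $(Z,\varphi)$ and asks player 1 for a uniform position in $Z$. It accepts if his answer satisfies $\varphi$ and agrees with her bit.

Let $p^+=0$ if $b=0$, and $p^+=p+1$ if $b=1$. When $p^+<n$, the check from $(p,b)$ to $p^+$ asks both players for the same uniform position $j$. It accepts if player 1 answers $y_j+E(e_p)_j$, where $e_p$ is the $p$th unit vector. All other checks draw independent questions and always reject.

If $x$ violates the predicate of a question, then player 2 must either violate it too or disagree with $x$ somewhere on $Z$. So for any message $m$ with label $(p,b)$,
\begin{multline}
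\label{eq:sound}
3B\,\err((p,x),m)\ge\max\big\{\dist(x,y),\ \Pr[\text{the tester rejects }x],\\
\Pr[\text{the decoder on $x$ at $p$ does not output }b]\big\}.
\end{multline}

\emph{Property (R1).} Consider consecutive arcs $(p,x)\to m\to(p',x')$ on a cycle. Then $m$ has a label $(p,b)$, and $p'=p^+$. All three terms in \eqref{eq:sound} are less than $\lambda$. Hence $x$ is within $\rho$ of a unique codeword $E(v)$, with $v_p=b$, and $\dist(x,y)<\rho$.

The second arc gives $\dist(x',y+E(e_p))<\rho$. By linearity, $x'$ is within $3\rho$ of $E(v+e_p)$. Since $(p',x')$ also has an outgoing arc, $x'$ is within $\rho$ of a codeword $E(v')$. The distance of the code forces $v'=v+e_p$.

Put $\Phi(p,v)=2^p+\sum_j2^jv_j$. If $b=0$, the step from $(p,v)$ to $(p^+,v+e_p)$ raises $\Phi$ by one. If $b=1$, it preserves $\Phi$ and raises $p$. So $(\Phi,p)$ increases lexicographically all around the cycle, which is impossible.

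\emph{Property (R2).} Follow these steps from $(p,v)=(0,0)$, where $\Phi=1$. They end only when $p=n-1$ and $v_p=1$, and then $\Phi\ge2^n$. There are therefore at least $2^n-1$ steps. Each supplies two messages with error zero: player 2's message with label $(p,v_p)$ and all answers read from $E(v)$, followed by player 1's message $(p^+,E(v+e_p))$. This gives a run of length at least $2^n$.

It remains to bound the error of an alternative $m$ to $m_k$. If $m$ has the same label, a changed answer is rejected with probability at least $1/B$ when its question is asked. So the error is at least $d(m_k,m)/B$. If player 2 uses the label $(p,1-v_p)$, the error is at least $1/(3B)$ by \eqref{eq:sound}. Every other label has error $1$. In all cases the error is at least $\delta\,d(m_k,m)$. \qed

\subsection*{Proof of Theorems \ref{thm:linear} and \ref{thm:constant}}

Take the relay of Proposition \ref{prop:small} with the short timer. The tree has a constant number of checks, each with $O(n)$ nodes. Also $D,W=O(n)$ and $\kappa=1/n$, so $H=O(n^8)$. After rescaling the payoffs to $[0,1]$, all numbers have $O(\log n)$ bits and the margin is $n^{-O(1)}$. By Proposition \ref{prop:solve}, every strategy that does not quit is eliminated. Theorem \ref{thm:relay} now gives Theorem \ref{thm:linear}.

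Next take the relay of Proposition \ref{prop:robust} with the long timer. Now $D$ is constant, and $W$, $1/\kappa$ and $H$ are polynomial in $n$. The tree has polynomial size, and its payoffs lie in $[-D,2]$. After rescaling, its numbers have $O(\log n)$ bits and it has margin $\epsilon_0=\gamma/(3(D+2))$. Theorem \ref{thm:relay} gives Theorem \ref{thm:constant}(i).

Each player quits with probability at most $1/2$ in iteration 1. So for $T\le2^{2^n}$, she quits with probability at most $1/2$ under both $\sigma^T$ and $\bar\sigma^T$. Lemma \ref{lem:mass}(b) gives part (ii). \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

We may assume $\epsilon\le1$.

(i) Let $\tau_0=\lfloor4N^2/\epsilon^2\rfloor+1$ and $\tau_k=\lceil4/\epsilon\rceil\tau_{k-1}$. We show by induction that $\sigma^t$ is supported on $S^k$ for all $t>\tau_k$. This is trivial for $k=0$. Let $s\in S_i^{k-1}\setminus S_i^k$ and $T\ge\tau_k$. Over iterations $1,\dots,T$, the strategy that dominates $s$ gains at least
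\[
\epsilon(T-\tau_{k-1})-\tau_{k-1}\ge\epsilon T/2>N\sqrt T.
\]
By \eqref{eq:global}, $s\notin\supp(\sigma_i^{T+1})$. Hence $T^*\le\tau_K\le N^2(5/\epsilon)^{K+2}$.

For the second claim, remove all strictly dominated pure strategies in each round. There are at most $2^N$ pure profiles, so $K\le2^N$. The best margin for one elimination is the optimum of a linear program. Its variables are the margin and the sequence form \cite{KMS} of the dominating strategy, so there are at most $N+1$ of them. After clearing denominators, its coefficients are integers of magnitude $2^{O(N\beta)}$. The optimum is positive and is attained at a vertex. By Cramer's rule it is at least $2^{-O(N^2\beta)}$, whatever the number of constraints. Substituting these bounds for $K$ and $\epsilon$ proves the claim.

(ii) We use Theorem 5 of \cite{Gibson}: if both average external regrets are at most $r$ and $|u_1+u_2|\le\zeta$, then $\bar\sigma^T$ is a $2(r+\zeta)$-Nash equilibrium. For $T>1024N^2/\epsilon^4$, Lemma \ref{lem:greedy} gives $r=N/\sqrt T<\epsilon^2/32$. So $\bar\sigma^T$ has Nash gap less than $\epsilon^2/8$.

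By Lemma \ref{lem:mass}(b), both average strategies put mass less than $\epsilon/4$ on eliminated strategies. By Lemma \ref{lem:mass}(a), each eliminated $s$ earns at least $\epsilon/2$ less than a best response to $\bar\sigma^T_{-i}$. With two players, utility against $\bar\sigma^T_{-i}$ is the mean utility against $\sigma^1_{-i},\dots,\sigma^T_{-i}$. So $s$ trails by at least $\epsilon T/2>N\sqrt T$ in total, and \eqref{eq:global} gives $s\notin\supp(\sigma_i^{T+1})$. \qed

\end{document}
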